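# Kruskal Uniqueness Under Multi-way Compression

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose that a rank-$F$ three-way tensor satisfies Kruskal's uniqueness condition, and that each mode is compressed by a random matrix. How small can the compressed tensor be before uniqueness is lost? The known guarantee requires the compressed tensor to satisfy Kruskal's condition again, which for a cube forces a side linear in $F$. We determine the worst-case side up to an absolute constant, for every admissible triple of Kruskal ranks. It is $\max(\sqrt F,F/\kappa)$, where $\kappa$ is the amount by which the sum of the two smallest Kruskal ranks exceeds $F$. Balanced Kruskal ranks therefore allow a side of order $\sqrt F$, even when Kruskal's inequality is tight. At the other extreme, some tensors that satisfy the inequality cannot lose a single dimension in one mode. No genericity or full column rank is assumed of the loadings.**

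Keywords: Tensor compression, CANDECOMP / PARAFAC, Kruskal rank, identifiability

## I. Introduction

Sidiropoulos and Kyrillidis [1] recover the sparse loadings of a low-rank tensor from a mode-wise compression in two steps. They decompose the compressed tensor, and then decompress each loading vector. The first step needs a unique decomposition, for which they give two guarantees. One applies to arbitrary loadings, and imposes Kruskal's condition [2] after compression. The other shrinks two modes to order $\sqrt F$, and requires all three loading matrices to have full column rank.

This leaves a natural question. If Kruskal's condition is known only *before* compression, how much compression does uniqueness survive? We show that the answer is governed by the two smallest Kruskal ranks. For example, let all three equal $(2F+2)/3$. Then [1, Theorem 1] needs at least $(2F/3)^3$ compressed entries, whereas $O(F^{3/2})$ suffice. For Kruskal ranks $(F/2+1,F/2+1,F)$, which have the same sum, compressing the third mode to $F-1$ can already destroy uniqueness.

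The closest results concern generic tensors, which are identifiable up to rank quadratic in the side [4], and in fact almost up to the parameter count [5]. Combined with [1, Lemma 3], they settle the case of three full-column-rank loading matrices. A rank-deficient matrix, however, confines the compressed loadings to a set of measure zero. Generic results say nothing there, and Theorem 2 below shows that their conclusion can fail. Deterministic criteria [6], [7] must be verified on the compressed loadings, and the criterion in [7] still needs a linear side. Recent results on border rank [8] and efficient decomposition [9] assume a Kruskal-type inequality for the tensor being decomposed. The tensor guarantee in [10] assumes full-rank factors.

**Notation:** $\circ$ is the outer product, $\odot$ the Khatri-Rao product, and $*$ the entrywise product. For vectors in $\mathbb C^F$, $\langle\alpha,\beta,\gamma\rangle:=\sum_f\alpha_f\beta_f\gamma_f$. The *weight* of a vector is its number of nonzero entries. The *nullity* of a family of vectors is its size minus its rank. All constants in $O(\cdot)$ are absolute.

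## II. Preliminaries

**PARAFAC:** Real matrices $\mathbf A,\mathbf B,\mathbf C$ with $F$ columns define the tensor $\sum_f\mathbf a_f\circ\mathbf b_f\circ\mathbf c_f$. This decomposition is *unique* if every decomposition with at most $F$ terms consists of the same rank-one terms. The Kruskal rank $k_{\mathbf A}$ is the largest $k$ for which every $k$ columns of $\mathbf A$ are independent. Kruskal's theorem [2], valid over any field [3], gives uniqueness when

$$k_{\mathbf A}+k_{\mathbf B}+k_{\mathbf C}\ge 2F+2.\tag{1}$$

**Splitting:** Suppose that $n\ge2$ nonzero rank-one three-way tensors sum to zero, and that no nonempty proper subfamily does. Then the ranks of their loading vectors in the three modes add up to at most $n+1$. This follows from the splitting theorem of Lovitz and Petrov [7, Corollary 10].

**Counting parameters:** Fix a countable field $\mathbb F\subset\mathbb C$. For finite tuples $x,y$ of complex numbers, let $\operatorname{td}(x\mid y)$ be the transcendence degree of $\mathbb F(x,y)$ over $\mathbb F(y)$. It obeys the chain rule $\operatorname{td}(x,y)=\operatorname{td}(y)+\operatorname{td}(x\mid y)$. A subspace is identified with its reduced echelon basis, and "defined over $y$" means defined over $\mathbb F(y)$. We use three standard facts.

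- (F1) If $x$ lies on a variety defined over $y$, then $\operatorname{td}(x\mid y)$ is at most the dimension of that variety.
- (F2) As $\partial$ ranges over the derivations of $\mathbb C$ that vanish on $\mathbb F(y)$, the vectors $\partial x$ form a linear space of dimension $\operatorname{td}(x\mid y)$.
- (F3) If $\mathbb F'\subset\mathbb C$ is countable and algebraically closed, some automorphism $\sigma$ of $\mathbb C$ fixes $\mathbb F'$ pointwise and satisfies $\mathbb F'(x)\cap\mathbb F'(\sigma x)=\mathbb F'$. To obtain it, send a transcendence basis to new independent numbers.

Li [11] applies such tools to generic rank additivity.

Vectors in a subspace are *generic* over given data if their coordinates, in a basis defined over the data, are algebraically independent over the data. A matrix that depends polynomially on such vectors attains its largest rank at generic ones. In particular, evaluating linear functionals on $m$ generic vectors turns the rank $\rho$ of every subfamily into $\min(\rho,m)$, as in [1, Lemma 1].

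## III. Results

Let $\mathbf U,\mathbf V,\mathbf W$ have $L,M,N$ columns and be drawn from a jointly absolutely continuous distribution. The compressed data are

$$\mathbf y=\big((\mathbf U^T\mathbf A)\odot(\mathbf V^T\mathbf B)\odot(\mathbf W^T\mathbf C)\big)\mathbf 1.\tag{2}$$

Define

$$\kappa:=\min(k_{\mathbf A}+k_{\mathbf B},\,k_{\mathbf A}+k_{\mathbf C},\,k_{\mathbf B}+k_{\mathbf C})-F,\qquad \tau:=\max(\sqrt F,\,F/\kappa).$$

Condition (1) implies $\kappa\ge2$.

**Theorem 1:** There is an absolute constant $\Gamma$ with the following property. Let $\mathbf A,\mathbf B,\mathbf C$ be any loadings that satisfy (1). If

$$L\ge\min(k_{\mathbf A},\Gamma\tau),\quad M\ge\min(k_{\mathbf B},\Gamma\tau),\quad N\ge\min(k_{\mathbf C},\Gamma\tau),$$

then almost surely the compressed tensor has rank $F$ and the decomposition (2) is unique, even over $\mathbb C$.

Suppose also that the columns of $\mathbf A,\mathbf B,\mathbf C$ have weights at most $n_a,n_b,n_c$, and that $L\ge2n_a$, $M\ge2n_b$, $N\ge2n_c$. Then, among loadings of this sparsity, $\mathbf A,\mathbf B,\mathbf C$ are almost surely identifiable from $\mathbf y$ up to common permutation and scaling of columns.

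The proof extends an arbitrary decomposition of the compressed tensor to a decomposition of a tensor that satisfies (1). If the extension stopped early, it would depend on too few parameters to accommodate generic compression matrices. We first set this up, and then prove five lemmas.

**Normalization:** Let $\Gamma=64R^3$, where $R$ is a large integer. Constants in $O(\cdot)$ do not depend on $R$. If $\Gamma\tau\ge F$, compression preserves the three Kruskal ranks and Kruskal's theorem applies. Assume therefore that $\Gamma\tau<F$.

Raise each of $F-k_{\mathbf A}$, $F-k_{\mathbf B}$, $F-k_{\mathbf C}$ to $\lfloor(\kappa-2)/3\rfloor$ if it is smaller. Their sum is either unchanged or at most $(F-\kappa)+(\kappa-2)$, so it is at most $F-2$. Raise them further to integers $e_1,e_2,e_3$ with sum exactly $F-2$. Throughout, $\{i,j,l\}=\{1,2,3\}$. Put

$$k_i:=F-e_i=e_j+e_l+2,\qquad e:=\min_i e_i,$$

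$$g:=\lfloor\min(\sqrt F,e)/4\rfloor,\qquad\Lambda:=\lceil F/g\rceil,\qquad L_i:=\min(k_i,R^3\Lambda).$$

Since $\min(\sqrt F,\kappa)>\Gamma$, we have $e\ge\kappa/4$, $\Lambda\le64\tau$, and $R^3\Lambda\le\Gamma\tau<F$. At least two of the $k_i$ exceed $F/2$. It follows that

$$4g\le e,\qquad g\le\Lambda,\qquad F\le g\Lambda,\qquad L_i\ge4g,\qquad L_iL_j\ge R^3F.\tag{3}$$

Almost surely, the entries of $\mathbf U,\mathbf V,\mathbf W$ are algebraically independent over those of the loadings. The rows of $\mathbf U^T\mathbf A$ are then generic in the row space of $\mathbf A$. Let $\Theta_1$ be the first $L_1$ of them, and let $\mathcal U_1$ be their span. Add further generic vectors of that row space to obtain a space $\mathcal C_1\supseteq\mathcal U_1$ of dimension $k_1$. Do likewise, independently, in the other modes.

Any $k_i$ coordinates are independent on $\mathcal C_i$. Hence the tensor $\langle\cdot,\cdot,\cdot\rangle$ on $\mathcal C_1\times\mathcal C_2\times\mathcal C_3$ satisfies Kruskal's condition with equality.

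Let $\mathbb F$ be generated by the loadings and the $\mathcal C_i$. A generic $k$-tuple in dimension $r$ has $kr$ parameters, of which its span accounts for $k(r-k)$. Thus $\Theta=(\Theta_1,\Theta_2,\Theta_3)$ remains generic in the $\mathcal C_i$ over $\mathbb F$.

A nonzero $\alpha\in\mathcal C_i$ has weight $w\ge e_i+1$. Let $X(\alpha)$ be the bilinear form $\langle\alpha,\cdot,\cdot\rangle$ on $\mathcal C_j\times\mathcal C_l$. Sylvester's inequality, used as in [2], gives

$$\operatorname{rank}X(\alpha)\ge\min(w,\,k_j,\,k_l,\,F+e_i+2-w)\ge e_i+1.\tag{4}$$

**Lifts:** Fix any $F$-term decomposition of the leading $L_1\times L_2\times L_3$ subarray of the compressed tensor, allowing zero terms. It assigns to each row $u$ of $\Theta_i$ a row $u'\in\mathbb C^F$. A *lift* consists of linear maps $\phi_i:\mathcal C_i\to\mathbb C^F$ with $\phi_i(u)=u'$, and subspaces $\mathcal D_i\subseteq\mathcal C_i$, such that

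$$E(\alpha,\beta,\gamma):=\langle\alpha,\beta,\gamma\rangle-\langle\phi_1\alpha,\phi_2\beta,\phi_3\gamma\rangle$$

vanishes on $\mathcal D_1\times\mathcal D_2\times\mathcal D_3$. Note that $E$ always vanishes on $\mathcal U_1\times\mathcal U_2\times\mathcal U_3$. Write

$$d_i=\dim\mathcal D_i,\quad c_i=k_i-d_i,\quad s_i=L_i-\dim(\mathcal U_i\cap\mathcal D_i),\quad c=\sum_i c_i,\quad s=\sum_i s_i.$$

Fix a lift that minimizes the *cost* $c+R\Lambda s$. The choice $\mathcal D_i=\mathcal U_i$ costs at most $2F$, so

$$c\le2F,\qquad s\le2g/R,\qquad d_i\ge L_i-s\ge2g.\tag{5}$$

Our goal is $c=0$. In the lemmas we suppose that $c\ge1$.

**Lemma 1:** Consider at most $F$ vectors $x_f$, such that every subfamily of rank less than $g$ has nullity at most $h$. Let $y_f\in\mathbb C^m$, $m\ge\Lambda$, be generic over them. Then the family $x_f\circ y_f$ has nullity at most $h$.

*Proof:* Remove independent groups of $g$ vectors $x_f$ for as long as possible. Then remove a maximal independent group from what is left. This gives at most $\Lambda$ nonempty groups and leaves at most $h$ indices. Specialize $y_f$ to the $n$-th unit vector on the $n$-th group. The products over all groups become independent, and the generic rank is no smaller. ■

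Say that a linear map $\psi:\mathcal D_i\to\mathbb C^F$ has *defect at most $h$* if every subfamily of its $F$ coordinate functionals that does not span $\mathcal D_i^*$ has nullity at most $h$. Equivalently, every index set $T$ has rank at least $\min(|T|-h,d_i)$. The inclusion map has defect at most $c$.

**Lemma 2:** Let $\psi_i,\psi_j$ have defect at most $h$. If $p$ and $q$ range over $m\ge2\Lambda$ generic vectors of $\mathcal D_i$ and $\mathcal D_j$, respectively, then the products $\psi_i(p)*\psi_j(q)$ span a space of dimension at least $F-O(c+h)$.

*Proof:* It suffices to exhibit one choice of at most $2\Lambda$ vectors per mode. Let $T$ be a maximal independent index set in mode $j$, so that $|T^c|\le e_j+c+h$. Choose $Q\subseteq T^c$ of size $\min(|T^c|,d_i-g)$. Since $d_i-g\ge e_j-c$, the set $T\cup Q$ misses at most $2c+h$ indices.

The mode-$i$ functionals indexed by $Q$ vanish on a subspace of dimension at least $g$. On that subspace, those indexed by $T$ still have defect at most $h$. Take $g$ generic vectors in it, and $\Lambda$ generic vectors in $\mathcal D_j$. The resulting products vanish on $Q$. By Lemma 1, they have rank at least $|T|-h$ on $T$.

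Next, $Q$ contains at least $|Q|-h$ indices that are independent in mode $i$. Take $\Lambda$ more generic vectors in $\mathcal D_i$ and $g$ more in $\mathcal D_j$. By Lemma 1, their products have rank at least $|Q|-2h$ on $Q$. The two ranks add, because the first family vanishes on $Q$. ■

**Lemma 3:** Each $\phi_i$ has defect at most $h=O(c)$ on $\mathcal D_i$.

*Proof:* Let $0\ne\alpha\in\mathcal D_i$. The weight of $\phi_i\alpha$ is at least the rank of $X(\alpha)$ on $\mathcal D_j\times\mathcal D_l$. By (4), this is at least $e_i+1-c_j-c_l$. Thus $\phi_i\alpha$ has at most $d_i-1+c$ zeros.

Suppose that $e_i\ge c$, so that $d_i-1+c<F$. If $T$ has rank $\rho<d_i$, there is a nonzero $\alpha$ for which $\phi_i\alpha$ has at least $\min(F,|T|+d_i-1-\rho)$ zeros. Hence $|T|-\rho\le c$.

Suppose instead that $e_i<c$. Every $\alpha\in\mathcal D_i\cap\ker\phi_i$ is orthogonal to all products $\beta*\gamma$ with $\beta\in\mathcal D_j$, $\gamma\in\mathcal D_l$. Lemma 2, applied to the inclusion maps, shows that this kernel has dimension $O(c)$. The whole family of functionals therefore has rank $d_i-O(c)=F-O(c)$, and every subfamily has nullity $O(c)$. ■

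The next lemma is the main estimate. Let $P_i$ consist of $m\ge2\Lambda$ vectors of $\mathcal D_i$, with $P=(P_1,P_2,P_3)$ generic over $\Theta$ and the lift. Evaluating the $f$-th functionals of $\phi_1,\phi_2,\phi_3$ on $P$ gives vectors $\hat{\mathbf a}_f,\hat{\mathbf b}_f,\hat{\mathbf c}_f\in\mathbb C^m$ with

$$\langle P_1,P_2,P_3\rangle=\sum_f\hat{\mathbf a}_f\circ\hat{\mathbf b}_f\circ\hat{\mathbf c}_f.\tag{6}$$

Let $\Psi$ be the tuple of the $3F$ lines, or zero spaces, spanned by these vectors.

**Lemma 4:** $\operatorname{td}(\Psi\mid P)=O(cm)$.

*Proof:* Order the modes so that $e_1\ge e_2\ge e_3$. Let $\Gamma_1$ be a large absolute constant.

*Case A: $e_2\ge\Gamma_1c$.* We show that two vectors with few parameters determine almost all the lines in modes 1 and 2.

For any index set $S$ of size $F-d_2+1=e_2+c_2+1$, there is a nonzero $\beta\in\mathcal D_2$ with $\phi_2\beta$ supported on $S$. Since $2k_2\ge F+2$, we can choose two such sets that share at most $2c$ indices. Let $\beta',\beta''$ be corresponding vectors. Both lie on the cone

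$$\mathcal Z=\{\beta\in\mathcal C_2:\operatorname{rank}X(\beta)\le e_2+1+c\},$$

which is defined over $\mathbb F$.

If $c>e$, then $\dim\mathcal Z\le F\le c\Lambda$. If $c\le e$, then by (4) each nonzero point of $\mathcal Z$ has weight at most $e_2+1+c$ or has fewer than $c$ zeros. Intersecting with $c$ coordinate hyperplanes leaves only the first kind. Those points lie in finitely many subspaces of dimension at most $c+1$. Every component of $\mathcal Z$ contains the origin, so $\dim\mathcal Z\le2c+1$. In both cases, $\operatorname{td}(\beta',\beta'')=O(cm)$.

Let $\mathbb F'$ be the algebraic closure of $\mathbb F(P,\beta',\beta'')$. Apply (F3) to the data of the lift, obtaining $\sigma$. The lift and its conjugate give two decompositions of the same tensor on the spaces $\mathcal D_i\cap\sigma\mathcal D_i$. These spaces contain the respective vectors of $P,\beta',\beta''$, and their total codimension is at most $2c$. By Lemma 3, any $t$ indices of either decomposition have rank at least $\min(t,k_i)-O(c)$ there in mode $i$.

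Let $(S,\beta)$ be one of the two chosen pairs. On these spaces $X(\beta)$ has rank at least $e_2+1-2c$, and both decompositions express it using only terms in $S$. The two spans of mode-3 functionals indexed by $S$ therefore intersect in at least that dimension. Their sum has dimension at most $e_2+1+4c$.

Restrict mode 3 to the annihilator of this sum. All terms in $S$ vanish in both decompositions. For a set $T\subseteq S^c$ of $t$ terms from either one, let $\rho(T)$ be the sum of its three mode ranks after this restriction. Note that $t\le k_2$. The mode-3 rank is at least $\min(t+|S|,k_3)-e_2-O(c)$. Therefore

$$\rho(T)\ge\min(t,k_1)+t+\min(t,e_1)-O(c)\ge2t+\min(t,e_2)-\Gamma_2c,\tag{7}$$

where $\Gamma_2$ is absolute and independent of $\Gamma_1$. The second inequality uses $k_1,e_1\ge e_2$ and $k_1+e_1=F\ge t+e_2$.

Subtract the two decompositions, and partition the terms outside $S$ into minimal zero-sum classes. Call a class *matched* if it consists of one nonzero term from each decomposition. In any other class, let $T$ be the side with more terms, breaking ties arbitrarily. Either the class is a single zero term, or $t\ge2$ and the splitting theorem applies. In both cases,

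$$\rho(T)\le\min(2t+1,\,5t/2).$$

For $\Gamma_1$ large, (7) forces $t\le\Gamma_2c+1$.

Now take a union of such sets $T$ from the same decomposition, of total size $t$. Subadditivity of $\rho$ and (7) give $\min(t,e_2)\le t/2+\Gamma_2c$. So $t$ cannot lie in $(2\Gamma_2c,e_2]$. For $\Gamma_1$ large, adding the sets one at a time cannot jump over this interval. Thus only $O(c)$ terms lie in unmatched classes.

If term $f$ is matched, the lines of $\hat{\mathbf a}_f$ and $\hat{\mathbf b}_f$ equal lines of the conjugate decomposition. By (F3), they are defined over $\mathbb F'$. Using both choices of $S$, this holds for all but $O(c)$ indices. The lines in modes 1 and 2 therefore have $O(cm)$ parameters over $P$.

Finally, normalize $\hat{\mathbf a}_f,\hat{\mathbf b}_f$ to be defined over their lines, moving the scalars to $\hat{\mathbf c}_f$. Then (6) gives $m$ linear systems for the entries of the $\hat{\mathbf c}_f$. Each has a kernel of dimension $O(c)$, by Lemmas 2 and 3. This adds $O(cm)$ parameters.

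*Case B: $e_2<\Gamma_1c$.* Here $g\le e_3\le e_2=O(c)$, so $F\le g\Lambda=O(cm)$. By Lemma 3, some set $T$ of $F-O(c)$ indices is independent in both modes 2 and 3. The vectors $\hat{\mathbf b}_f,\hat{\mathbf c}_f$, $f\in T$, are then generic over the $\hat{\mathbf a}_f$. Every subfamily of the $\hat{\mathbf a}_f$ of rank less than $2g$ has nullity at most $h$. We may assume $|T|\ge2g$, since otherwise $F=O(c)$ and the claim is immediate.

Order $T$ at random and cut it into consecutive groups of $g$ indices, the last possibly smaller. Do this twice, independently. In each partition, the expected number of $\hat{\mathbf a}_f$ that lie in the span of their predecessors in their group is at most $|T|\,h/(|T|-g)\le2h$. The expected number of ordered pairs of distinct indices that are grouped together both times is at most $2g^2\le2F$.

By Markov's inequality, we can fix an outcome within a constant factor of all these bounds. Delete the $O(c)$ dependent indices from $T$. Each group now has independent $\hat{\mathbf a}_f$. If $H_f$ is the intersection of the two groups containing $f$, then $\sum_f|H_f|=O(F)$.

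The terms outside $T$ have $O(cm)$ parameters. Differentiate (6) with these terms and $P$ held fixed. By (F2), it suffices to show that the solutions $(\mathbf x_f,\mathbf y_f,\mathbf z_f)_{f\in T}$ of

$$\sum_{f\in T}\big(\mathbf x_f\circ\hat{\mathbf b}_f\circ\hat{\mathbf c}_f+\hat{\mathbf a}_f\circ\mathbf y_f\circ\hat{\mathbf c}_f+\hat{\mathbf a}_f\circ\hat{\mathbf b}_f\circ\mathbf z_f\big)=0$$

form a space of dimension $O(cm)$.

As in the specialization method of [4], [12], fixing values for the generic $\hat{\mathbf c}_f$ can only increase this dimension. List the groups of both partitions as $G_1,\dots,G_m$, padding with empty sets. Set $\hat{\mathbf c}_f(n)=1$ if $f\in G_n$, and $0$ otherwise. Slab $n$ becomes

$$\sum_{f\in G_n}\big(\mathbf x_f\circ\hat{\mathbf b}_f+\hat{\mathbf a}_f\circ\mathbf y_f\big)+\sum_{f\in T}\mathbf z_f(n)\,\hat{\mathbf a}_f\circ\hat{\mathbf b}_f=0.\tag{8}$$

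Reduce the two modes modulo the spans of the $\hat{\mathbf a}_f$ and of the $\hat{\mathbf b}_f$ with $f\in G_n$. Lemma 1 applies to the remaining vectors, since $m-g\ge\Lambda$. It confines $(\mathbf z_f(n))_{f\notin G_n}$ to a space of dimension at most $h$. Hence at most $hm+2F$ linear conditions make all $\mathbf z_f$ vanish.

Once they vanish, (8) and independence within groups put $\mathbf y_f$ in the span of the $\hat{\mathbf b}$-vectors of each group containing $f$. Any $2g$ of these vectors are independent, so $\mathbf y_f$ lies in the span of those indexed by $H_f$. This leaves $O(F)$ dimensions, and (8) then determines the $\mathbf x_f$. The total is $hm+O(F)=O(cm)$. ■

For a tuple $z$, define

$$\operatorname{leak}(z):=\operatorname{td}(\Theta)-\operatorname{td}(\Theta\mid z)=\operatorname{td}(z)-\operatorname{td}(z\mid\Theta).$$

Adjoining $z'$ to $z$ increases the leak by at most $\operatorname{td}(z'\mid z)$. Also, $\operatorname{leak}(P)\le m\sum_i k_i-m\sum_i d_i=cm$. Lemma 4 thus gives

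$$\operatorname{leak}(P,\Psi)=O(cm).\tag{9}$$

**Lemma 5:** Let the subspace $\mathcal E\subseteq\mathcal C_i$ contain $\mathcal U_i\cap\mathcal D_i$ and be defined over $(z,\Theta_j,\Theta_l)$. Then its codimension is at most $s+2\operatorname{leak}(z)/L_i$.

*Proof:* Let the codimension be $q>s$. Modulo $\mathcal E$, the rows $\Theta_i$ form an $L_i\times q$ matrix of rank at most $s$. This condition has codimension $(L_i-s)(q-s)$. On the other hand, the chain rule gives $\operatorname{td}(\Theta_i\mid z,\Theta_j,\Theta_l)\ge L_ik_i-\operatorname{leak}(z)$. Apply (F1) and $s\le L_i/2$. ■

With the lemmas in hand, we return to Theorem 1.

*Proof:* Assuming $c\ge1$, we construct a cheaper lift.

*Case 1: $s\le c/12$.* Relabel the modes so that $c_1\ge c/3$. Then $c_1>s_1$, so $\mathcal U_1\ne\mathcal C_1$ and $L_1=R^3\Lambda$. Put $\ell=R^2\Lambda$, and choose $P$ with $m=2\ell$. The space

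$$\mathcal E=\big\{\alpha\in\mathcal C_1:\ \langle\alpha,P_2,P_3\rangle\in\operatorname{span}_f(\hat{\mathbf b}_f\circ\hat{\mathbf c}_f)\big\}$$

contains $\mathcal D_1$ and is defined over $(P,\Psi)$. By (9) and Lemma 5, its codimension is at most $s+O(c/R)$. We will enlarge $\mathcal D_1$ to nearly all of $\mathcal E$, at a small price in the other modes.

Consider the bilinear forms on $\mathcal D_2\times\mathcal D_3$ given by

$$\omega_{\alpha,x}(\beta,\gamma)=\langle\alpha,\beta,\gamma\rangle-\langle x,\phi_2\beta,\phi_3\gamma\rangle,\qquad\alpha\in\mathcal C_1,\ x\in\mathbb C^F.$$

They form a space of dimension at most $F+c_1$, because $\omega_{\alpha,\phi_1\alpha}=0$ for $\alpha\in\mathcal D_1$. Let $\Omega_1$ be the subspace of forms that vanish on all pairs from the first halves of $P_2$ and $P_3$. Lemmas 2 and 3 give $\dim\Omega_1=O(c)$. Let $\Omega_2\subseteq\Omega_1$ consist of the forms that vanish on all of $P_2\times P_3$.

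Take $\omega\in\Omega_2$ of maximal rank $\rho$. Over the lift and the first halves, the second halves are generic and $\omega$ has $O(c)$ parameters. Adjoining $\omega$ therefore lowers the transcendence degree of the second halves by at most $O(c)$.

Let $r\le\min(\rho,\ell)$ be the rank of the functionals $\omega(p,\cdot)$ for $p$ in the second half of $P_2$. This rank condition, together with the vanishing of those functionals on the second half of $P_3$, has codimension

$$(\ell-r)(\rho-r)+r\ell\ge\tfrac34\,\ell\min(\rho,\ell).$$

Since $c\le2F\le2\ell^2/R^4$, we conclude for large $R$ that $\rho=O(c/\ell)$.

Let $\mathcal D_2'$ and $\mathcal D_3'$ be the left and right kernels of $\omega$. Every $\omega'\in\Omega_2$ vanishes on $\mathcal D_2'\times\mathcal D_3'$, since otherwise $\omega+\varepsilon\omega'$ would have larger rank for small $\varepsilon\neq0$. This is Flanders' argument [13].

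Let $\mathcal N$ be a complement of $\mathcal E\cap(\mathcal D_1+\mathcal U_1)$ in $\mathcal E$. Keep $\phi_1$ on $\mathcal D_1+\mathcal U_1$, and redefine it linearly on $\mathcal N$ so that $\omega_{\alpha,\phi_1\alpha}\in\Omega_2$. The definition of $\mathcal E$ allows this. We obtain a lift on $(\mathcal D_1\oplus\mathcal N,\mathcal D_2',\mathcal D_3')$, whose first space has codimension at most $2s+O(c/R)$. The value of $s$ grows by at most $2\rho$. The cost changes by at most

$$-c/3+2s+O(c/R)+2\rho(1+R\Lambda)\le-c/6+O(c/R),$$

which is negative for large $R$.

*Case 2: $s>c/12$.* Now $s\ge1$, so (3) and (5) give $L_i\ge2R$. Relabel the modes so that $s_1\ge s/3$. Let $\mathcal S$ be a complement of $\mathcal U_1\cap\mathcal D_1$ in $\mathcal U_1$. We will add a large part of $\mathcal S$ to $\mathcal D_1$.

Choose $P$ with $m=F$, so that $P_i$ spans $\mathcal D_i$. Let $z$ consist of $P$, $\Psi$, a basis of $\mathcal S$, and $F$ coefficients for each basis vector $\alpha$. These coefficients express $\sum_f(\phi_1\alpha)_f\,\hat{\mathbf b}_f\circ\hat{\mathbf c}_f$ in terms of normalized representatives of the lines. The spaces $\mathcal S,\mathcal D_2,\mathcal D_3$, and the restriction of $E$ to their product, are defined over $z$. By (9),

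$$t:=\operatorname{leak}(z)\le O(cF)+2sF=O(sF).$$

Put $n=L_3-s_3\ge L_3/2$. Obtain a basis $w_1,\dots,w_n$ of $\mathcal U_3\cap\mathcal D_3$ by subtracting from $n$ rows of $\Theta_3$ suitable combinations of the other $s_3$ rows. This basis is defined over $(z,\Theta_3)$. Together with $s_3k_3+ns_3$ further numbers, it determines $\Theta_3$. Hence the nonnegative integers

$$\eta_\nu:=k_3-\operatorname{td}(w_\nu\mid z,w_1,\dots,w_{\nu-1})$$

have sum at most $ns+t$.

Define $\mathcal B_0=\mathcal D_2$ and

$$\mathcal B_\nu=\{\beta\in\mathcal B_{\nu-1}:E(\mathcal S,\beta,w_\nu)=0\},\qquad\delta_\nu=\dim\mathcal B_{\nu-1}-\dim\mathcal B_\nu.$$

The space $\mathcal B_n$ contains $\mathcal U_2\cap\mathcal D_2$ and is defined over $(z,\Theta_3)$. By Lemma 5, its codimension $q$ in $\mathcal C_2$ is at most $s+2t/L_2$. Also, $\sum_\nu\delta_\nu\le q$. By averaging, some $\nu$ satisfies both $\delta_\nu\le3q/n$ and $\eta_\nu\le3(s+t/n)$. With (3), this yields

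$$\delta_\nu=O(s/R),\qquad q+\eta_\nu=O(s\Lambda).$$

The form $E(\cdot,\cdot,w_\nu)$ on $\mathcal S\times\mathcal B_{\nu-1}$ has rank $\delta_\nu$. For large $R$, its left kernel $\mathcal S'$ has dimension at least $s/6$.

We next use the tangent-space argument of [14], [15]. Let $\partial$ be a derivation that vanishes on $\mathbb F(z,w_1,\dots,w_{\nu-1})$. Acting on coordinates, it preserves $\mathcal S$, $\mathcal B_{\nu-1}$ and $\mathcal D_3$. For $\alpha\in\mathcal S'$ and $\beta\in\mathcal B_\nu$, differentiating $E(\alpha,\beta,w_\nu)=0$ gives

$$E(\partial\alpha,\beta,w_\nu)+E(\alpha,\partial\beta,w_\nu)+E(\alpha,\beta,\partial w_\nu)=0.$$

The first term vanishes because $\beta\in\mathcal B_\nu$, and the second because $\alpha\in\mathcal S'$. Therefore

$$\mathcal D_3':=\{\gamma\in\mathcal D_3:E(\mathcal S',\mathcal B_n,\gamma)=0\}$$

contains every $\partial w_\nu$. By (F2), its codimension in $\mathcal C_3$ is at most $\eta_\nu$. It also contains $\mathcal U_3\cap\mathcal D_3$.

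The same maps $\phi_i$ now give a lift on $(\mathcal D_1+\mathcal S',\mathcal B_n,\mathcal D_3')$. Here $s_1$ has dropped by at least $s/6$, while $s_2$ and $s_3$ are unchanged. The cost changes by at most $O(s\Lambda)-R\Lambda s/6$, which is negative for large $R$.

*Conclusion.* Both cases contradict minimality, so $c=0$. By Kruskal's theorem on $\mathcal C_1\times\mathcal C_2\times\mathcal C_3$, the maps $\phi_i$ apply a common permutation of coordinates and scalings with product one. The leading subarray thus has a unique decomposition.

The Khatri-Rao product of any two of its loading matrices must then have full column rank. Otherwise, adding multiples of a null vector to a row of the third matrix would give other decompositions. Consequently, in any $F$-term decomposition of the whole compressed tensor, the leading rows determine all remaining rows through linear equations. This proves uniqueness of (2).

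For the last assertion, $\mathbf U^T$ is almost surely injective on vectors of weight at most $n_a$ when $L\ge2n_a$ [1, Lemma 2]. The same holds in the other modes. ■

**Remark 1:** If the three Kruskal ranks are equal, (1) gives $\kappa>F/3$, so a side of order $\sqrt F$ suffices. This is useful even for very sparse loadings. Let $F\ge5$, and let each loading matrix be the $F\times F$ cyclic first-difference matrix. Its columns have weight two, and its rank and Kruskal rank are both $F-1$. Theorem 2 of [1] does not apply, and Theorem 1 of [1] needs at least order $F^2$ compressed entries. Theorem 1 above needs $O(F^{3/2})$.

Both terms in $\tau$ are necessary. The construction below uses Vandermonde loadings, as does Derksen's proof that (1) is sharp [16].

**Theorem 2:** Let integers $k_{\mathbf A}\le k_{\mathbf B}\le k_{\mathbf C}\le F$ satisfy (1). There are real loadings with these Kruskal ranks for which (2) is almost surely not unique over $\mathbb R$ whenever

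$$N<\frac{F}{\kappa-1}\qquad\text{or}\qquad LM<F.$$

Hence the smallest common side $L=M=N$ that guarantees almost sure uniqueness for all loadings with these Kruskal ranks lies between $\tau$ and $\lceil\Gamma\tau\rceil$.

*Proof:* If $LM<F$, the Khatri-Rao product of the first two compressed matrices is rank deficient. As shown above, this precludes uniqueness for any loadings. If $L=1$, the compressed tensor is a matrix, and uniqueness fails as well.

Now let $L\ge2$ and $(\kappa-1)N<F$. Choose nodes $\xi_1,\dots,\xi_F$ and the entries of a $k_{\mathbf C}\times F$ matrix $\mathbf C$ to be algebraically independent reals. Set

$$\mathbf a_f=(1,\xi_f,\dots,\xi_f^{k_{\mathbf A}-1})^T,\qquad\mathbf b_f=(1,\xi_f,\dots,\xi_f^{k_{\mathbf B}-1})^T.$$

These loadings have the prescribed Kruskal ranks.

We have $(\kappa-1)k_{\mathbf C}\ge F$: if $\kappa=2$ then (1) forces $k_{\mathbf C}=F$, and in general $2k_{\mathbf C}\ge F$. Thus $N<k_{\mathbf C}$. Almost surely, the nodes and the entries of $\tilde{\mathbf C}=\mathbf W^T\mathbf C$ are therefore algebraically independent over $\mathbb Q$.

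For fixed $\mathbf U,\mathbf V$, the data depend on these $F+NF$ variables only through the $N(F+\kappa-1)$ moments

$$\sum_f\xi_f^{\,p}\,\tilde{\mathbf C}(n,f),\qquad0\le p\le k_{\mathbf A}+k_{\mathbf B}-2,\quad1\le n\le N.$$

The Jacobian of the moment map attains its largest rank at our point, so its rank is locally constant. The real fiber through the point is locally a manifold of dimension at least $F-(\kappa-1)N>0$.

Some node must vary along this fiber, because distinct fixed nodes and the moments determine $\tilde{\mathbf C}$. The direction of $\mathbf U^T\mathbf a_f$ is almost surely a nonconstant rational function of $\xi_f$, and all terms remain nonzero nearby. The fiber therefore yields infinitely many different decompositions. ■

**Remark 2:** When $\kappa=2$, Theorem 2 requires $N\ge F$, however large $L$ and $M$ are. In this case the requirement that [1, Theorem 1] places on the third mode is exactly sharp.

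## IV. Discussion

Kruskal's inequality treats all triples of Kruskal ranks with the same sum alike, but compression separates them. Once $\kappa\ge\sqrt F$, every tensor that satisfies (1) can be compressed as far as a generic tensor of the same rank, up to a constant factor in the side. Below that point, the worst-case side grows as $F/\kappa$.

The constant $\Gamma$ is large and has not been optimized, so the improvement over [1] is asymptotic. Theorem 1 concerns exact identifiability, and gives neither a noise bound nor an efficient fitting algorithm. Theorem 2 concerns uniqueness in the compressed domain, which the two-step method requires. It does not bound decoders that use sparsity to choose among several compressed decompositions, or schemes with unstructured measurements [17]. We have not determined the corresponding threshold for tensors with four or more modes.

## References

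[1] N. D. Sidiropoulos and A. Kyrillidis, "Multi-way compressed sensing for sparse low-rank tensors," *IEEE Signal Processing Letters*, vol. 19, no. 11, pp. 757–760, 2012.

[2] J. B. Kruskal, "Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics," *Linear Algebra Appl.*, vol. 18, pp. 95–138, 1977.

[3] J. A. Rhodes, "A concise proof of Kruskal's theorem on tensor decomposition," *Linear Algebra Appl.*, vol. 432, pp. 1818–1824, 2010.

[4] L. Chiantini and G. Ottaviani, "On generic identifiability of 3-tensors of small rank," *SIAM J. Matrix Anal. Appl.*, vol. 33, pp. 1018–1037, 2012.

[5] A. Taveira Blomenhofer and A. Casarotti, "Nondefectivity of invariant secant varieties," arXiv:2312.12335.

[6] I. Domanov and L. De Lathauwer, "Canonical polyadic decomposition of third-order tensors: Relaxed uniqueness conditions and algebraic algorithm," arXiv:1501.07251.

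[7] B. Lovitz and F. Petrov, "A generalization of Kruskal's theorem on tensor decomposition," *Forum of Mathematics, Sigma*, vol. 11, 2023. Numbering as in arXiv:2103.15633.

[8] A. Taveira Blomenhofer and B. Lovitz, "Border rank=rank for Kruskal tensors and a Kruskal's theorem for skew decompositions," arXiv:2608.21562.

[9] S. Sivan, "Polynomial-time tensor decomposition under the Kruskal condition and the Lovitz–Petrov generalization," arXiv:2609.13693.

[10] V. Sharan, K. S. Tai, P. Bailis, and G. Valiant, "Compressed factorization: Fast and accurate low-rank factorization of compressively-sensed data," arXiv:1706.08146.

[11] J. Li, "Generic rank additivity for direct sums of third-order complex cubical tensors," arXiv:2612.48074.

[12] H. Abo, G. Ottaviani, and C. Peterson, "Induction for secant varieties of Segre varieties," *Trans. Amer. Math. Soc.*, vol. 361, pp. 767–792, 2009.

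[13] H. Flanders, "On spaces of linear transformations with bounded rank," *J. London Math. Soc.*, vol. 37, pp. 10–16, 1962.

[14] K. Adiprasito, D. Kazhdan, and T. Ziegler, "On the Schmidt and analytic ranks for trilinear forms," arXiv:2102.03659.

[15] A. Cohen and G. Moshkovitz, "Structure vs. randomness for bilinear maps," *Discrete Analysis*, 2022.

[16] H. Derksen, "Kruskal's uniqueness inequality is sharp," *Linear Algebra Appl.*, vol. 438, pp. 708–712, 2013.

[17] S. Ibrahim, X. Fu, and X. Li, "On recoverability of randomly compressed tensors with low CP rank," arXiv:2001.02370.
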